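# Queuing for Inference: The Optimal Mean Response Time under Costly Preemption in Heavy Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ni and Tripathi model transformer inference as an M/G/1 queue in which resuming a preempted job takes a time that grows with its attained service. They compute the mean response time of a multi-level threshold policy, MLPT. We determine the smallest mean response time achievable by any policy in heavy traffic. For every finite-variance service distribution and every nondecreasing overhead, the ratio of the optimum to FCFS converges to the value $\Gamma$ of a Brownian storage problem. Policies that preempt each job at most once attain this limit. For constant overhead, $\Gamma$ is obtained from one scalar differential equation. For Pareto service times and linear overhead, $\Gamma=1-\ln(1+\omega)/\omega$ with an explicit $\omega$, which is strictly below what any choice of MLPT thresholds achieves. For lognormal sizes and linear overhead, the relative gain of MLPT over FCFS vanishes in the limit, while that of the optimum does not.

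## 1 Introduction

An inference server does not know how long a request will run. Setting aside a request that has already run for a long time lets shorter ones through, but its key-value cache must later be restored. The time spent on restoration is lost to every request in the system.

Ni and Tripathi [1] capture this tradeoff in the $M/G^g/1^C_\beta$ queue. Their main theorem gives the mean response time of the Multi-Level-Priority-Threshold (MLPT) policy, which preempts every job at a fixed list of ages. The formula allows the thresholds to be tuned. It does not say how far the tuned policy is from the best possible one. Optimal M/G/1 scheduling with preemption delays was posed as an open problem by Scully [2].

The question is sharpest at high load. At load $\rho$, only a fraction $1-\rho$ of the server's time is available for restoration. A fixed threshold spends this budget whether or not the queue is congested, and stability forces the threshold into the far tail of the distribution. An adaptive scheduler can instead preempt at the most useful ages, and only when many jobs are waiting.

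### 1.1 Contributions

Our main result, Theorem 4.4, states that when service times have finite variance,
$$
\lim_{\rho\uparrow1}\frac{\inf_\pi \mathbb E[T_\pi]}{\mathbb E[T_{\rm FCFS}]}=\Gamma ,
$$
where $\Gamma$ is defined in (7). The infimum covers all policies that do not know job sizes, including randomized, history-dependent and idling ones. The limit is attained by Store-and-Recall policies, which preempt each job at most once.

Theorem 4.5 and Corollary 4.6 bound $\Gamma$ explicitly. They evaluate it for constant overhead with any service distribution, and for linear overhead with Pareto service times. Together with Lemma 3.1, they show that optimally tuned MLPT can be worse than the optimum by an arbitrarily large factor.

The results are asymptotic. When $\Gamma>0$, our policies have approximation ratio tending to one. This includes linear overhead with lognormal, Weibull or finite-variance Pareto sizes. When $\Gamma=0$, we show only that the optimum is $o(1/(1-\rho))$.

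### 1.2 Related Work

**LLM Serving Systems.** Swapping and recomputation of cached state are standard in serving systems [3, 4]. We take the queuing abstraction of these mechanisms from [1].

**Queuing Analysis.** With free preemption, the Gittins policy is optimal [5]. With overhead, existing analyses concern particular policies: SRPT [6], checkpointed policies [7], class-based priority [8], and MLPT [1]. Jäger et al. [9] study a progress-dependent resumption cost for a finite batch of jobs, using competitive analysis. Liu et al. [10] obtain order-optimal heavy-traffic policies when size predictions, rather than preemptions, are costly. We know of no earlier result that identifies the optimal heavy-traffic constant under preemption overhead.

**Brownian Control.** Approximating a scheduling problem by a Brownian one, and implementing the solution by periodic review, are ideas of Harrison [11, 12]; see also Ata and Kumar [13]. Budhiraja and Ghosh [14] prove convergence of discounted values for networks with finitely many classes. Reiman and Wein [15] derive diffusion approximations for setups between two classes. Here there is a continuum of ages, remaining work is hidden, and the criterion is a long-run average, so we prove convergence directly. We use the classical vanishing-discount method [16] and the smooth-fit approach to singular control [17].

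## 2 System Model

### 2.1 Service Times and Preemption Cost

Jobs arrive as a Poisson process of rate $\lambda$. In [1], a job of intrinsic size $L$ slows to rate $\beta$ when its cache fills the memory, which happens after $\ell_C$ units of service. Its service time is therefore
$$S=L+(1/\beta-1)(L-\ell_C)^+ .$$
We allow any i.i.d. service times $S>0$ with $\mathbb E[S^2]<\infty$, and write $\bar F(a)=\Pr(S>a)$.

The *age* of a job is the service time it has received. At most one job is loaded on the server. A job preempted at age $a$ needs an uninterruptible restoration of length $c(a)$ before it is served again, and restoration does not add to its age. The function $c$ is nondecreasing, with $0<c(a)<\infty$ for $a>0$. In [1], $c(a)=\gamma g(a)$, where $g$ is the memory footprint.

For $\bar F(a)>0$, let $m(a)=\mathbb E[S-a\mid S>a]$, and put $m_0=\mathbb E[S]$. On the set $\mathcal A=\{a:m(a)>m_0\}$ define
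$$
h_a=\frac{m_0}{m(a)},\qquad b_a=1-h_a,\qquad \kappa_a=\frac{c(a)}{m(a)},\qquad \omega_a=\frac{\kappa_a}{b_a}=\frac{c(a)}{m(a)-m_0}.
$$
Holding a unit of work in jobs of age $a$ takes $h_a$ times as many jobs as holding it in new jobs. Recovering that unit costs $\kappa_a$ units of server time.

### 2.2 Policies

A policy may use the whole observed history $\mathcal F_t$ of arrivals, ages and completions, together with independent randomization. It may idle, and it switches finitely often in finite time. Given $\mathcal F_t$, the service times of unfinished jobs are independent, and that of a job of age $a$ has the law of $S$ given $S>a$.

The system starts empty. With $N(t)$ the number of jobs present, set
$$
\mathbb E[T_\pi]=\limsup_{t\to\infty}\frac1{\lambda t}\int_0^t\mathbb E[N(s)]\,ds .
$$
By Little's law, this is the steady-state mean response time for any policy that regenerates with finite mean cycle length.

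### 2.3 Heavy-Traffic Scaling

We fix $S$ and $c$, and let $\varepsilon=1-\rho\downarrow0$, where $\rho=\lambda m_0$. Put
$$D=\frac{\lambda\mathbb E[S^2]}{2\varepsilon},$$
so that $\mathbb E[T_{\rm FCFS}]=D+m_0$. From Section 4 on, **work is measured in units of $D$ and time in units of $D/\varepsilon$**. Ages and service times keep their original units. Let $q(t)=m_0N(t)/D$, and let $\bar q$ be the upper limit of the time averages of $\mathbb E[q]$. Then
$$
\mathbb E[T_\pi]=\bar q D/\rho. \tag{1}
$$

Let $\xi^\varepsilon(t)$ be the work that has arrived by time $t$, minus the capacity offered by then. It has independent increments, mean $-t$ and variance $2t$. It converges weakly to a Brownian motion $\xi$ with the same parameters. Since the second moments agree, the squares $\xi^\varepsilon(t)^2$ are uniformly integrable. By Doob's inequality, so are the variables $\sup_{s\le t}\xi^\varepsilon(s)^2$.

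We write $\sigma(M)=\mathbb E[S^2;S>M]/\mathbb E[S^2]$, which tends to zero as $M\to\infty$.

## 3 The Limits of Fixed Thresholds

An MLPT policy has thresholds $0=\theta_0<\theta_1<\cdots$, either finitely many or tending to infinity. A job is preempted, and pays the overhead, at each positive threshold it survives. Younger levels have nonpreemptive priority, and each level is FCFS. The theorem of [1] concerns $\theta_i=i\theta$. We allow arbitrary thresholds that depend on the load.

**Lemma 3.1 (Heavy-traffic bound for MLPT).** *Let $S$ be unbounded, and let $\kappa_\infty=\liminf_{a\to\infty}c(a)/m(a)\in[0,\infty]$. Every family of MLPT policies satisfies*
$$
\liminf_{\rho\uparrow1}\frac{\mathbb E[T_{\rm MLPT}]}{\mathbb E[T_{\rm FCFS}]}\ge\frac{\kappa_\infty}{1+\kappa_\infty},
$$
*where the right side is $1$ if $\kappa_\infty=\infty$.*

*Proof.* We may assume $\mathbb E[T_{\rm MLPT}]<\infty$. Then each positive threshold $\theta$ satisfies
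$$\lambda c(\theta)\bar F(\theta)\le\varepsilon. \tag{2}$$
Otherwise, work and overhead below some finite age would arrive at rate greater than one. Each job holds a bounded amount of these, so $\mathbb E[N(t)]$ would grow linearly.

Let $\theta$ be the first threshold above $1$, or $\infty$ if there is none. Let $\theta^-$ be the last threshold not above $1$. The product $c\bar F$ is bounded away from zero on compact subsets of $(0,\infty)$. Hence (2) forces $\theta^-\to0$ and $\theta\to\infty$.

Jobs enter every level in order of arrival. So a job with $S>\theta^-$ cannot finish until all earlier jobs have departed or reached age $\theta$. Its response time is at least its waiting time in the FCFS queue with service times $\min(S,\theta)$. The Pollaczek–Khinchine formula gives
$$
\mathbb E[T_{\rm MLPT}]\ge\bar F(\theta^-)\,\frac{\lambda\mathbb E[\min(S,\theta)^2]}{2\bigl(\varepsilon+\lambda\mathbb E[(S-\theta)^+]\bigr)} .
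$$
For finite $\theta$, (2) gives $\lambda\mathbb E[(S-\theta)^+]\le\varepsilon\, m(\theta)/c(\theta)$. Divide by $D+m_0$ and let $\varepsilon\to0$. ∎

## 4 Scheduling Design

### 4.1 Motivation from a Brownian Storage Problem

The workload changes appreciably only over about $\varepsilon^{-2}$ arrivals. Finding $D$ jobs that survive to a given age takes only $O(\varepsilon^{-1})$ trials. In the limit, the scheduler should therefore be able to store work at any age instantly, paying $\kappa_a$ per unit on recall. We now define this limiting problem.

A *state* is a pair $(z,y)$. Here $z\in\mathbb R$ is the total work, excluding overhead not yet paid. The vector $y=(y_a)_{a\in\mathcal A}$ is nonnegative and finitely supported, and lists the stored work. Write $|y|=\sum_a y_a$ and
$$
n(z,y)=z-b\cdot y,\qquad w(z,y)=z+\kappa\cdot y,\qquad \Psi(w)=\tfrac12w^2+w .
$$
Thus $n$ is the scaled number of jobs and $w$ is the work including owed overhead. The quantity $\Psi(w)$ will bound the cost of emptying the system. Define
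$$
(z,y)\preceq(z',y')\quad\text{if}\quad z'\ge z+\kappa\cdot(y-y')^+ . \tag{3}
$$

A *control* is a nonnegative, right-continuous, square-integrable step process $Y$, adapted to $\xi$. It uses a fixed finite set of ages and has finitely many deterministic jump times $t_i\ge0$. From the initial state $(z,y)$, put $Y(0-)=y$ and
$$
K(t)=\sum_{t_i\le t}\kappa\cdot\bigl(Y(t_i-)-Y(t_i)\bigr)^+ .
$$
The workload $Z$ is $z+\xi+K$, pushed upward by the least idling that keeps $Z\ge|Y|$:
$$
Z(t)=\max\Bigl\{z+\xi(t)+K(t),\ \sup_{0\le s\le t}\bigl[|Y(s)|+\xi(t)-\xi(s)+K(t)-K(s)\bigr]\Bigr\}. \tag{4}
$$
Formula (4) shows that $Z$ is jointly convex in $(z,Y)$, and Lipschitz for fixed ages and jump times. It also shows that, for a fixed control,
$$
Z\text{ is monotone in the initial state under }\preceq,\text{ and is smallest from }(0,0). \tag{5}
$$
Indeed, the supremum in (4) does not involve the initial state, and from $(0,0)$ it dominates the first term.

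The cost over a horizon $H$ is
$$
C_H=\int_0^H n(Z(t),Y(t))\,dt+\Psi\bigl(w(Z(H),Y(H))\bigr). \tag{6}
$$
Starting from $(0,0)$, define
$$
\Gamma=\inf_{H>0}\ \inf_Y\ \frac{\mathbb E[C_H]}{H}. \tag{7}
$$
Since $n\ge0$ along every trajectory, $\Gamma\ge0$. For the control $Y=0$, Itô's formula gives $\mathbb E[C_H]=H+\mathbb E[Z(H)]$, and $\mathbb E[Z(H)]$ is bounded. Hence $\Gamma\le1$, with equality if $\mathcal A$ is empty.

### 4.2 Mean Response Time of the Store-and-Recall Policy

The scheduler cannot observe $\xi^\varepsilon$. It uses $\hat\xi(t)=\mathbb E[\xi^\varepsilon(t)\mid\mathcal F_t]$, obtained by replacing the remaining service time of each job of age $a$ by $m(a)$.

**Algorithm 1 (Store-and-Recall).** The parameters are a horizon $H$, review times $0=t_0<\dots<t_J<H$, a finite subset of $\mathcal A$, and functions $f_{i,a}\ge0$. Each $f_{i,a}$ is a bounded continuous function of the values of a path at finitely many times in $[0,t_i]$. Each cycle starts empty.

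1. Keep one store for each age and an FCFS foreground queue, which receives all arrivals. Serve the foreground queue, and idle when it is empty.
2. At time $t_i$, set the target of store $a$ to $\lfloor Df_{i,a}(\hat\xi)/m(a)\rfloor$ jobs. Append any surplus to the foreground queue, in order of storage. Remove any tag from the job in service.
3. When a job first starts service and some store is below target, tag the job with the smallest such age. If it reaches that age unfinished and still tagged, preempt and store it. Untagged and recalled jobs run to completion.
4. At time $H$, recall all stored jobs, remove any tag, and stop tagging. Start a new cycle when the system is empty.

No job is preempted twice.

**Lemma 4.1 (Upper bound).** *For every $\eta>0$ there are parameters, independent of the load, for which Algorithm 1 satisfies $\limsup_{\varepsilon\to0}\bar q\le\Gamma+\eta$.*

*Proof.* Choose $H$ and a control with $\mathbb E[C_H]<(\Gamma+\eta)H$. A jump never decreases $w$, so we may discard jumps at times $t_i\ge H$. By (4), $\mathbb E[C_H]$ is continuous under $L^2$ convergence of the values $Y(t_i)$. By density, we may therefore assume $Y_a(t_i)=f_{i,a}(\xi)$, with $f_{i,a}$ as in Algorithm 1. We analyze one cycle.

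*Moment bounds.* At most $O(D)$ jobs are stored during the cycle. For each age $a$, the remaining service times of successively stored jobs are i.i.d., with mean $m(a)$ and finite variance. Both the stored jobs and the recalled jobs form initial segments of this sequence. By Doob's inequality, replacing these remaining times by $m(a)$ changes the cumulative stored and recalled work by $o(1)$ in $L^2$, uniformly in time.

Let $X^\varepsilon$ be the true foreground workload, including pending restorations. Let $P^\varepsilon$ be the cumulative work sent to the stores, and $R^\varepsilon$ the cumulative recalled work with its overhead. Then $X^\varepsilon$ is the reflection at zero of $\xi^\varepsilon+R^\varepsilon-P^\varepsilon$. In particular,
$$\sup_{t\le H}X^\varepsilon(t)\le2\sup_{t\le H}|\xi^\varepsilon(t)|+R^\varepsilon(H),$$
and the squares of these variables are uniformly integrable.

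Let $Y^\varepsilon_a$ be $m(a)/D$ times the number of jobs in store $a$. Each waiting foreground job has conditional mean remaining work at least $m_0/D$. Therefore
$$
\mathbb E[q(t)]\le\mathbb E[X^\varepsilon(t)+h\cdot Y^\varepsilon(t)]+m_0/D. \tag{8}
$$

*Estimation.* By conditional independence, for $t\le H$ and every $M$,
$$
\mathbb E[(\hat\xi(t)-\xi^\varepsilon(t))^2]\le D^{-2}\,\mathbb E\sum_{j\text{ present}}S_j^2\le\frac{M^2\mathbb E[N(t)]}{D^2}+2t\sigma(M).
$$
By (8), $\mathbb E[N(t)]=O(D)$. Letting $\varepsilon\to0$ and then $M\to\infty$ gives $f_{i,a}(\hat\xi)-f_{i,a}(\xi^\varepsilon)\to0$ in probability.

*Filling the stores.* A job leaves the foreground queue within time $\varepsilon\sup X^\varepsilon$ of its arrival. Hence any fixed interval after a review offers order $D/\varepsilon$ new jobs, with probability tending to one. A tagged job is stored with probability at least $\min_a\bar F(a)>0$, and only $O(D)$ successes are needed. So all targets are met within time $o(1)$ of each review, in probability.

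*Comparison.* Let $\tilde Y,\tilde K,\tilde Z$ be the Brownian control and its processes, evaluated on the path $\xi^\varepsilon$. Once the targets are met, $R^\varepsilon-P^\varepsilon$ equals $\tilde K-|\tilde Y|$ up to $o(1)$ in probability. While the stores are filling, it is at least this value, up to the same error, because recalls are made first. The reflection formula and (4) now give, for fixed $t\notin\{t_0,\dots,t_J\}$ and for $t=H-$,
$$
X^\varepsilon(t)\le\tilde Z(t)-|\tilde Y(t)|+o(1),\qquad Y^\varepsilon(t)=\tilde Y(t)+o(1)
$$
in probability. The pair $(\tilde Z(t),\tilde Y(t))$ is a continuous functional of $\xi^\varepsilon$, so it converges in law to $(Z(t),Y(t))$.

Let $W^\varepsilon$ be the total work, including overhead, just after the final recall. Uniform integrability and (8) yield
$$
\limsup_{\varepsilon\to0}\ \mathbb E\Bigl[\int_0^Hq(t)\,dt+\Psi(W^\varepsilon)\Bigr]\le\mathbb E[C_H].
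$$

*Clearing.* After time $H$, the workload moves as $\xi^\varepsilon$ until it hits zero. This takes mean time $\mathbb E[W^\varepsilon]$. The generator of $\xi^\varepsilon$ maps $\Psi(w)$ to $-w$, so the expected area under the workload is at most $\mathbb E[\Psi(W^\varepsilon)]$. As in (8), this phase costs at most $\mathbb E[\Psi(W^\varepsilon)]+o(1)$.

Each cycle thus costs at most $\mathbb E[C_H]+o(1)$ in expectation, lasts at least $H$, and has finite mean length. The renewal-reward theorem completes the proof. ∎

### 4.3 A Lower Bound for All Policies

We first extract a test function from the Brownian problem. Convexity gives a one-step inequality whose quadratic coefficient is bounded uniformly over all states. This is what lets us handle policies about which we know only a first moment.

For $0<\delta\le1$, let $\chi_\delta(x)=\frac12\min(x^2,\delta^2)$. This function is bounded and $1$-Lipschitz.

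**Lemma 4.2 (Test function).** *There is a Borel function $U$ on states, monotone under $\preceq$, with $0\le U\le\Psi(w^+)$ and the following property. If $0<\delta\le1$ and $z\ge|y|+\delta$, there are coefficients $p_1,p_2$, Borel in the state, such that*
$$
0\le p_1\le n(z,y)+1,\qquad 0\le p_2\le1,\qquad p_2-p_1\ge\Gamma-n(z,y)-\delta,
$$
*and*
$$
U(z+x,y)-U(z,y)\ge p_1x+p_2\chi_\delta(x)\qquad\text{for all }x\in\mathbb R. \tag{9}
$$

*Proof.* For $0<r\le1$, define
$$
V_r(z,y)=\inf_Y\mathbb E\int_0^\infty e^{-rt}\,[n+r\Psi(w)](Z(t),Y(t))\,dt=\inf_Y\int_0^\infty re^{-rH}\,\mathbb E[C_H]\,dH .
$$
By (4), (5) and (7), $V_r$ is convex in $z$ and monotone under $\preceq$, and
$$V_r\ge V_r(0,0)\ge\Gamma/r .$$
Holding $y$ fixed forever shows that $V_r$ grows at most quadratically in $z$.

To check measurability, describe $y$ by a finite list of ages and amounts. Giving each entry its own store, even when ages repeat, does not change $V_r$. Merging equal stores cannot increase $K$, and splitting one proportionally leaves $K$ unchanged. For a fixed control, the cost is continuous in $z$, the amounts, and the listed parameters $(h_a,\kappa_a)$. Thus $V_r$ is upper semicontinuous in these variables, and hence Borel.

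Fix $y$, and let $v(z)=V_r(z,y)$ for $z>|y|$. Hold $y$ until a time $\tau$. Then use a nearly optimal control for the next point above $Z(\tau-)$ in a finite grid, or keep holding $y$ if there is no such point. Refining and extending the grid, and using (5), gives
$$
v(z)\le\mathbb E\Bigl[\int_0^\tau e^{-rt}[n+r\Psi(w)](Z(t),y)\,dt+e^{-r\tau}v(Z(\tau-))\Bigr].
$$
Integrate against a nonnegative smooth function with compact support in $(|y|,\infty)$, divide by $\tau$, and let $\tau\downarrow0$. The reflection contributes $o(\tau)$, by Gaussian tail bounds. In the sense of distributions, we obtain
$$
v''-v'+n+r\Psi(w)\ge rv\ge\Gamma .
$$

Put $\Pi(w)=w^3/6+w^2+2w$ and
$$Q_r=\tfrac12n^2+(1-\Gamma)n+r\Pi(w).$$
As a function of $z$, it satisfies $Q_r''-Q_r'+n+r\Psi(w)=\Gamma$. Hence $(v-Q_r)''\ge(v-Q_r)'$, which says that $v-Q_r$ is a convex function of $e^z$. It grows only polynomially in $z$, so it is nonincreasing. Applying this with $y=0$, and using $(z,y)\preceq(w^+,0)$, we find
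$$
0\le V_r(z,y)-V_r(0,0)\le\Psi(w^+)+r\Pi(w^+).
$$

Define $U=\limsup_{j\to\infty}\,[V_{1/j}-V_{1/j}(0,0)]$. Upper limits preserve convexity and monotonicity. So $U$ is monotone under $\preceq$, convex in $z$, and satisfies $0\le U\le\Psi(w^+)$. Moreover, on $z>|y|$, the function $U-Q_0$ is nonincreasing and convex in $e^z$.

Now fix $z\ge|y|+\delta$, and let $p_1\ge0$ be the right derivative of $U(\cdot,y)$ at $z$. Since $U-Q_0$ is nonincreasing,
$$\Theta:=n(z,y)+1-\Gamma-p_1\ge0 .$$
The supporting line of $U-Q_0$ in the variable $e^z$ gives, for $|x|\le\delta$,
$$
U(z+x,y)-U(z,y)-p_1x\ \ge\ \frac{x^2}2-\Theta(e^x-1-x)\ \ge\ (1-e^\delta\Theta)\frac{x^2}2 .
$$
The left side is nonnegative, convex in $x$, and zero at $x=0$. It is therefore monotone on each side of zero, and (9) holds with $p_2=(1-e^\delta\Theta)^+$.

Finally, $p_2\ge1-\Theta-\delta$, as one checks separately for $\Theta\le e^{-\delta}$ and $\Theta>e^{-\delta}$. This is the required bound on $p_2-p_1$. ∎

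**Lemma 4.3 (Lower bound).** *Every family of policies satisfies $\liminf_{\varepsilon\to0}\bar q\ge\Gamma$.*

*Proof.* Since $\Gamma\le1$, we may assume $\bar q\le2$. Fix $\tau>0$ and $0<\delta\le1$, and write $\Delta f(t)=f(t+\tau)-f(t)$.

*Step 1: a bounded state.* For the current $\varepsilon$, choose horizons $H_i\to\infty$ along which
$$P_B=\lim_i\frac1{H_i}\int_0^{H_i}\Pr(N(t)\ge B)\,dt$$
exists for every integer $B\ge1$. Write $\langle f\rangle=\limsup_iH_i^{-1}\int_0^{H_i}\mathbb E[f(t)]\,dt$. The sequence $P_B$ is nonincreasing, and it is summable by Fatou's lemma. Thus $BP_B\to0$, and we can fix $B$ with $BP_B\le\varepsilon^2$.

Let $\iota_j$ indicate that job $j$ finds fewer than $B$ jobs on arrival. Its *counted* service time is $\tilde S_j=\iota_j\min(S_j,D)$. This is only bookkeeping, and the policy is unchanged. At most $B$ jobs with $\iota_j=1$ are ever present.

For a present job of age $a_j$, let
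$$\mu_j=D^{-1}\mathbb E[(\tilde S_j-a_j)^+\mid\mathcal F_t]\le\min\{1,m(a_j)/D\}.$$
Set $z(t)=\sum_j\mu_j\le B$. For $a\in\mathcal A$, let $y_a(t)$ be the sum of $\mu_j$ over preempted jobs of age $a$, each weighted by the fraction of its restoration still to be done. Then $|y|\le z$ and $\kappa\cdot y\le Bc(D)/D$. In particular,
$$U_t:=U(z(t)+\delta,y(t))$$
is bounded in $t$.

*Step 2: dynamics.* Define $\tilde\xi$ like $\xi^\varepsilon$, using counted work only, and put $\zeta(t)=\mathbb E[\tilde\xi(t)\mid\mathcal F_t]$. Then $z=\zeta+\Lambda$, where $\Lambda(t)$ is the cumulative capacity not spent on counted work.

A job's contribution to $y_a$ decreases only during its restoration. A decrease of $x$ uses capacity at least $\kappa_ax$, because $\mu_j\le m(a)/D$. Hence $\Delta\Lambda\ge\kappa\cdot(y(t)-y(t+\tau))^+$, that is,
$$
(z(t)+\delta+\Delta\zeta,\ y(t))\preceq(z(t+\tau)+\delta,\ y(t+\tau)). \tag{10}
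$$

Truncation at $D$ removes work at rate at most $\lambda\mathbb E[(S-D)^+]/\varepsilon\le2\sigma(D)$. The jobs with $\iota_j=0$ remove, in conditional expectation over $(t,t+\tau]$, at most
$$
\nu(t)=\varepsilon^{-1}\,\mathbb E\Bigl[\int_t^{t+\tau}\mathbf 1\{N(s)\ge B\}\,ds\Bigm|\mathcal F_t\Bigr].
$$
Consequently,
$$
\mathbb E[\Delta\zeta\mid\mathcal F_t]\ge-\tau-2\tau\sigma(D)-\nu(t),\qquad\langle\nu\rangle\le\tau\varepsilon/B. \tag{11}
$$

*Step 3: cost.* Let $n_t=n(z(t),y(t))$. A waiting job with age in $\mathcal A$ contributes $h_a\mu_j\le m_0/D$ to $n_t$. Any other waiting job contributes $\mu_j\le m_0/D$. The loaded job contributes at most its $\mu_j$.

During counted service, this last contribution has time average at most $\lambda\mathbb E[S^2]/(2D)=\varepsilon$. At other times it is at most one. The fraction of $[0,t]$ taken by those other times is $\varepsilon\Lambda(t)/t$, and $\mathbb E[\Lambda(t)]\le B-\mathbb E[\tilde\xi(t)]$. Along the horizons $H_i$, the expected fraction is therefore at most $\varepsilon(1+2\sigma(D))+P_B$ in the limit. Thus
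$$
\langle n_t\rangle\le\bar q+o(1). \tag{12}
$$

*Step 4: the scheduler cannot reschedule the noise.* We claim that
$$
\langle|\Delta\zeta-\Delta\xi^\varepsilon|\rangle\to0. \tag{13}
$$
The difference $\Delta\xi^\varepsilon-\Delta\tilde\xi$ is nonnegative, and its average is at most $2\tau\sigma(D)+\langle\nu\rangle=o(1)$.

To treat $\tilde\xi-\zeta$, fix $M$ and split each $\tilde S_j$ according to whether $S_j\le M$. By conditional independence, the part with $S_j\le M$ has second moment at most $M^2\mathbb E[N(t)]/D^2$. The time average of this bound tends to zero.

The other part is $\Xi(t)-\hat\Xi(t)$, where $S_j'=\min(S_j,D)\mathbf 1\{S_j>M\}$ and
$$
\Xi(t)=D^{-1}\sum_{j\text{ arrived by }t}\iota_j\,(S'_j-\mathbb E[S'_j]),\qquad\hat\Xi(t)=\mathbb E[\Xi(t)\mid\mathcal F_t].
$$
The process $\Xi$ is a martingale for the filtration that reveals sizes on arrival. Hence $\hat\Xi$ is an $\mathcal F_t$-martingale. Both have second moment at most $2t\sigma(M)$. Orthogonality of increments gives
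$$
\int_0^H\mathbb E[(\Delta\Xi)^2]\,dt\le\int_H^{H+\tau}\mathbb E[\Xi(t)^2]\,dt\le2\tau\sigma(M)(H+\tau),
$$
and the same bound holds for $\hat\Xi$. So the upper limit in (13) is at most $2\sqrt{2\tau\sigma(M)}$. Letting $M\to\infty$ proves the claim.

*Step 5: drift.* Apply Lemma 4.2 at the state $(z(t)+\delta,y(t))$. By (9) and (10),
$$\Delta U_t\ge p_1\Delta\zeta+p_2\chi_\delta(\Delta\zeta),$$
where $p_1\le n_t+2\le B+2$ and $p_2-p_1\ge\Gamma-n_t-2\delta$. The increment $\Delta\xi^\varepsilon$ is independent of $\mathcal F_t$. Using (11), $0\le p_2\le1$, and the Lipschitz property of $\chi_\delta$, we get
$$
\begin{aligned}
\mathbb E[\Delta U_t]\ge{}&\tau\,\mathbb E[\Gamma-n_t-2\delta]-2\tau\sigma(D)\,\mathbb E[n_t+2]-(B+2)\,\mathbb E[\nu(t)]\\
&-\bigl|\tau-\mathbb E[\chi_\delta(\xi^\varepsilon(\tau))]\bigr|-\mathbb E|\Delta\zeta-\Delta\xi^\varepsilon| .
\end{aligned}
$$
The left side averages to zero because $U_t$ is bounded. By (11)–(13),
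$$
\liminf_{\varepsilon\to0}\bar q\ge\Gamma-2\delta-\Bigl|1-\frac{\mathbb E[\chi_\delta(\xi(\tau))]}\tau\Bigr| .
$$
The last term vanishes as $\tau\downarrow0$, since $\xi(\tau)$ is normal with mean $-\tau$ and variance $2\tau$. Now let $\delta\downarrow0$. ∎

**Theorem 4.4 (Optimal mean response time in heavy traffic).** *For every service distribution with $\mathbb E[S^2]<\infty$ and every overhead $c$ as in Section 2,*
$$
\inf_\pi\mathbb E[T_\pi]=\bigl(\Gamma+o(1)\bigr)\frac{\lambda\mathbb E[S^2]}{2(1-\rho)}\qquad\text{as }\rho\uparrow1 .
$$
*A family of Store-and-Recall policies, each preempting every job at most once, has the same asymptotics. If $\Gamma>0$, the ratio of its mean response time to the optimum tends to one.*

*Proof.* Apply Lemma 4.3 to policies within $1$ of the infimum, and use (1). For the upper bound, use Lemma 4.1 with $\eta\downarrow0$ sufficiently slowly as $\varepsilon\downarrow0$. ∎

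### 4.4 Finding the Constant $\Gamma$

With a single storage age, the Brownian problem can be solved. For $\omega>0$ and $0<h<1$, let $u$ be the unique nonnegative continuous solution on $[0,1]$ of
$$
u'(t)=1-h-\frac{1-t}{\omega t}\,\frac{u(t)}{h+u(t)},\qquad u(0)=0. \tag{14}
$$
Define $G(\omega,h)=h+u(1)$. On the boundary, set
$$
G(\omega,0)=1-\frac{\ln(1+\omega)}{\omega}\quad(\omega>0),\qquad G(0,h)=h .
$$

**Theorem 4.5 (Explicit bounds and values).** *Suppose $\mathcal A\ne\emptyset$, and let $\omega_*=\inf_a\omega_a$ and $h_*=\inf_ah_a$. Then*
$$
G(\omega_*,h_*)\le\Gamma\le\inf_{a\in\mathcal A}G(\omega_a,h_a).
$$
*If one sequence of ages approaches both infima, then $\Gamma=G(\omega_*,h_*)$. For $\omega>0$ and $0<h<1$, we have $G(\omega,h)<1$ and*
$$
G(\omega,h)\le h+(1-h)\sqrt{\pi\omega/2}. \tag{15}
$$

The proof is in Appendix A. It also shows how to control a single store. Work is stored when the foreground workload reaches a barrier, and recalled only when the foreground queue empties. The barrier rises with the amount already stored.

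**Corollary 4.6.**

1. *$\Gamma<1$ if and only if $m(a)>m_0$ for some $a$.*
2. *$\Gamma>0$ if and only if $\sup_a m(a)/(m_0+c(a))<\infty$.*
3. *Let the overhead be a constant $c$, and let $m^*=\sup_am(a)$. If $m_0<m^*<\infty$, then*
$$\Gamma=G\Bigl(\frac c{m^*-m_0},\frac{m_0}{m^*}\Bigr).$$
*If $m^*=m_0$, then $\Gamma=1$. If $m^*=\infty$, then $\Gamma=0$.*
4. *Let $c(a)=\gamma a$ and $\bar F(a)=(1+a/s)^{-\alpha}$, with $s>0$ and $\alpha>2$. With $\omega=\gamma(\alpha-1)$,*
$$
\Gamma=1-\frac{\ln(1+\omega)}\omega<\frac\omega{1+\omega}\le\liminf_{\rho\uparrow1}\frac{\mathbb E[T_{\rm MLPT}]}{\mathbb E[T_{\rm FCFS}]}
$$
*for every choice of thresholds.*

*Proof.* Part 1 follows from $G<1$ and the last remark of Section 4.1.

For part 2, note that $h_a+\kappa_a=(m_0+c(a))/m(a)$. If this tends to zero along a sequence, then (15) gives $\Gamma=0$. Otherwise, $h_a+\kappa_a\ge2\eta$ on $\mathcal A$ for some $\eta\in(0,1)$. Let $\bar Y$ be the total work stored at ages with $h_a<\eta$. These ages have $\kappa_a\ge\eta$, and $n(Z,Y)\ge\eta(Z-\bar Y)$. Inequality (18) of Appendix A, with parameters $(\omega,h)=(\eta,0)$, gives $\Gamma\ge\eta\,G(\eta,0)>0$.

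In part 3, any sequence with $m(a)\to m^*$ approaches both infima.

In part 4, $m(a)=(s+a)/(\alpha-1)$. Thus $\omega_a=\omega$ for all $a>0$, $h_a\to0$, and $\kappa_\infty=\omega$. Apply Theorem 4.5, Lemma 3.1, and the inequality $\ln(1+\omega)>\omega/(1+\omega)$. ∎

## 5 Numerical Examples

The values below are evaluations of the formulas above, not simulations. Each is a heavy-traffic ratio to FCFS, with $c(a)=\gamma a$.

For the Pareto distribution of Corollary 4.6 with $\alpha=3$:

| $\gamma$ | Optimal policy | Lower bound for every MLPT policy |
|---|---|---|
| 0.01 | 0.0099 | 0.0196 |
| 0.1 | 0.088 | 0.166 |
| 1 | 0.451 | 0.666 |

The ratio of the last two columns tends to $2$ as $\gamma\to0$.

Next, take a setting from the experiments of [1]: $L\sim\mathrm{LogNormal}(5,0.9^2)$, $\beta=0.39$, $\gamma=0.1$ and $\ell_C=3\mathbb E[L]$. Here $m(a)/a\to0$, so $\kappa_\infty=\infty$. By Lemma 3.1, the ratio of the best MLPT policy to FCFS tends to $1$. This is consistent with the gains reported in [1] at fixed loads, because $c(a)/m(a)$ grows only logarithmically.

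For the optimum, consider storing at the single age $a=\ell_C$. We have $m_0\approx1.122\,\mathbb E[L]$ and $m(\ell_C)\approx4.235\,\mathbb E[L]$, so $h_a\approx0.265$ and $\omega_a\approx0.0964$. Theorem 4.5 and (15) give $\Gamma<0.56$.

Since $m(a)\to\infty$ for this distribution, (15) also shows that $\Gamma\to0$ as $\gamma\to0$. The heavy-traffic ratio of the best MLPT policy to the optimum is therefore unbounded over $\gamma>0$.

## 6 Conclusion

We identified the heavy-traffic limit, relative to FCFS, of the optimal mean response time in the inference queue of Ni and Tripathi. The limit depends only on the pairs $(h_a,\kappa_a)$. One preemption per job suffices to attain it, provided the scheduler can choose when to preempt in response to congestion.

Several questions remain. We have no closed form for $\Gamma$ when no sequence of ages approaches both $\omega_*$ and $h_*$, as in the lognormal example. We have not found the exact growth rate when $\Gamma=0$ or when the variance is infinite. Exact optimality at a fixed load also remains open.

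## Appendix A: Proof of Theorem 4.5

In this appendix $h$, $b=1-h$, $\omega$ and $\kappa=b\omega$ are scalars, and $G=G(\omega,h)$. We write $\psi(x)=x-1+e^{-x}$.

### A.1 The differential equation

Let $\omega>0$ and $0<h<1$. The right side of (14) is nonincreasing in $u\ge0$, which gives uniqueness. Solutions started from $(t,u)=(1/j,0)$ stay in $[0,bt]$ and increase with $j$. Their limit solves (14), because the right side is bounded on this region. At a zero of $u$ the derivative would be $b>0$. Hence $0<u(t)<bt$ for $t>0$, and $G<1$.

Since $h+u\le1$, we have $u'\le b-(1-t)u/\omega$. Thus
$$u(1)\le b\int_0^1e^{-(1-t)^2/(2\omega)}\,dt,$$
which proves (15).

We also need $G$ to be upper semicontinuous along sequences with $\omega,h>0$. There are three cases for the limit point.

- Suppose both parameters are positive. On $0\le u\le t$, the right side of (14) is locally Lipschitz in $(\omega,h)$, uniformly in $t$. It is nonincreasing in $u$, so $u(1)$ is continuous in the parameters.
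- If $\omega=0$, use (15).
- If $h=0<\omega$, note that $u\ge\sqrt h$ implies $u/(h+u)\ge1/(1+\sqrt h)$. With $\omega'=\omega(1+\sqrt h)$, this gives
$$
u(1)\le\sqrt h+\int_0^1\Bigl(1-\frac{1-t}{\omega't}\Bigr)^+dt=\sqrt h+G(\omega',0).
$$

The equality statement of Theorem 4.5 will therefore follow from its two bounds.

### A.2 A verification function

For all $\omega\ge0$ and $0\le h<1$, we construct a $C^1$ function $\mathcal U$ on $\{0\le y\le z\}$, with continuous $\mathcal U_{zz}$ and $\mathcal U(0,0)=0$, such that
$$
0\le\mathcal U_z\le z+1,\qquad0\le\mathcal U_y\le\kappa\,\mathcal U_z,\qquad\mathcal U_{zz}-\mathcal U_z+z-by\ge G. \tag{16}
$$

**Case $\omega=0$.** Take $\mathcal U=hz^2/2$.

**Case $h=0<\omega$.** Put $d=\ln(1+\omega)$, $p=(1+\omega)\psi(d)/\omega$, and
$$\mathcal U=pz-\int_0^{z-y}\psi((d-s)^+)\,ds .$$
Then $0\le\mathcal U_y\le\psi(d)\le\omega\,\mathcal U_z$. Also $\mathcal U_z\le\psi(d)/\omega+z\le1+z$. With $x=z-y$,
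$$\mathcal U_{zz}-\mathcal U_z+x=(d-x)^++x-p\ge d-p=G .$$

**Case $\omega,h>0$.** Define an increasing bijection $d$ of $[0,\infty)$ by
$$
y=\int_0^{d(y)}\frac{1-e^{-s}}{\omega\,(h+u(e^{-s}))}\,ds .
$$
Put $p(y)=\psi(d(y))/\omega$ and $\vartheta(y)=be^{-d(y)}-u(e^{-d(y)})>0$. Differentiating and using (14) gives
$$
p'=h+u(e^{-d}),\qquad\vartheta'=-u(e^{-d})=\vartheta-be^{-d}.
$$
Since $p(0)=0$ and $\vartheta(0)=1-G$, it follows that $p+\vartheta=hy+1-G$.

Let $\varphi$ be the inverse of $y\mapsto y+d(y)$. It is $1$-Lipschitz. Define
$$\Phi(z,y)=z-by+1-G-\vartheta(y)e^{z-y}.$$
Then
$$
\Phi_y=-b\,\psi'(y+d(y)-z),\qquad\Phi_z-\Phi+z-by=G,\qquad\Phi(y,y)=p(y).
$$
In particular, $\Phi_y=0$ on the curve $y=\varphi(z)$. Set
$$
\mathcal U(z,y)=\int_0^z\Phi(s,\varphi(s))\,ds+b\int_0^y\psi\bigl((s+d(s)-z)^+\bigr)\,ds .
$$
With $\bar y=\max(y,\varphi(z))$, differentiation gives
$$
\mathcal U_z=\Phi(z,\bar y),\qquad\mathcal U_{zz}=1-\vartheta(\bar y)e^{z-\bar y},\qquad\mathcal U_y=b\,\psi\bigl((y+d(y)-z)^+\bigr).
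$$
Since $z-\bar y\le d(\bar y)$ and $\vartheta\le be^{-d}$, we have $h\le\mathcal U_{zz}\le1$. Hence $p(y)\le\mathcal U_z\le z+1$. It follows that
$$\mathcal U_y\le b\,\psi(d(y))=\kappa p(y)\le\kappa\,\mathcal U_z,$$
with equality throughout when $z=y$. Finally,
$$
\mathcal U_{zz}-\mathcal U_z+z-by=G+b\,(\varphi(z)-y)^+ . \tag{17}
$$
This proves (16). In this case we also have $\mathcal U_z(0,0)=0$ and $hz^2/2\le\mathcal U\le\Psi(z+\kappa y)$.

### A.3 The lower bound

By (16), $\mathcal U$ is monotone under the one-store version of $\preceq$ on $\{0\le y\le z\}$. To increase $y$, first raise $z$. To decrease $y$, move in the direction $(\kappa,-1)$ and then raise $z$. In particular, $\mathcal U(z,y)\le\mathcal U(z+\kappa y,0)\le\Psi(z+\kappa y)$.

Take any control from $(0,0)$, with workload $Z$. Let $\bar Y$ be an adapted step process with the same jump times, such that $0\le\bar Y\le Z$ and the jumps of $(Z,\bar Y)$ obey the one-store relation $\preceq$. Neither jumps nor idling decrease $\mathcal U(Z,\bar Y)$. Itô's formula and (16) therefore give
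$$
\mathbb E\Bigl[\int_0^H(Z-b\bar Y)\,dt+\Psi\bigl(Z(H)+\kappa\bar Y(H)\bigr)\Bigr]\ge GH. \tag{18}
$$

Now choose $(\omega,h)=(\omega_*,h_*)$ and $\bar Y=b^{-1}\sum_ab_aY_a$. Since $b_a\le b$, we have $\bar Y\le|Y|\le Z$. Since $\kappa b_a/b\le\kappa_a$, the jump condition holds and $\kappa\bar Y\le\sum_a\kappa_aY_a$. The running costs are equal. Hence $\mathbb E[C_H]\ge G(\omega_*,h_*)H$, as required.

### A.4 The upper bound

Fix $a\in\mathcal A$, take $(\omega,h)=(\omega_a,h_a)$, and let $\eta>0$. Starting from $(0,0)$, construct a continuous process $(Z,Y)$ by alternating two phases. Write $X=Z-Y$.

- In a *recall phase*, $X$ follows $\xi$, reflected at zero with regulator $I$. While $Y>0$, set $dY=-dI/(1+\kappa)$. The phase ends when $X=d(Y)+\eta$.
- In a *storage phase*, $dZ=d\xi$, and $Y$ is the running maximum of $\varphi((Z-\eta)^+)$ over the phase. The phase ends when $X=0$.

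The first phase is a recall phase. Each completed phase requires an oscillation of $\xi$ of at least $\eta$, so there are finitely many in finite time. The process $\Lambda=Z-\xi$ is nondecreasing and satisfies
$$\Lambda(t)-\Lambda(s)\ge\kappa\,(Y(s)-Y(t))^+\qquad(s\le t).$$

Storage occurs only where $\mathcal U_y=0$. Recall occurs only where $\mathcal U_y=\kappa\,\mathcal U_z$, and idling only at the origin, where $\mathcal U_z=0$. Also $\varphi(Z)-Y\le\eta$ at all times. By (17),
$$
d\,\mathcal U(Z,Y)\le\bigl(G+\eta-n(Z,Y)\bigr)\,dt+\mathcal U_z\,(d\xi+dt). \tag{19}
$$
We have $n\ge hZ$, $\mathcal U_z\le Z+1$, and $hZ^2/2\le\mathcal U\le\Psi((1+\kappa)Z)$. So the drift of $\mathcal U^2$ is at most $C_1-C_2Z^3$, for some constants $C_1,C_2>0$. Localization gives
$$\int_0^H\mathbb E[Z(t)^3]\,dt\le C_1H/C_2 .$$
The martingale in (19) is thus square-integrable, and $\mathbb E[\sup_{t\le H}Z(t)^2]<\infty$. Taking expectations in (19) gives
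$$\mathbb E\int_0^Hn(Z,Y)\,dt\le(G+\eta)H .$$
The third-moment bound also shows that $\mathbb E[\Psi(w(Z(H),Y(H)))]$ stays bounded along some sequence $H\to\infty$.

It remains to turn $Y$ into a control in the sense of Section 4.1. For fixed $H$, sample $Y$ on a grid of mesh $\tau$ in $[0,H]$. By (4) and the inequality for $\Lambda$, the resulting workload at time $t$ is at most
$$
Z(t)+\sup\{|\xi(s)-\xi(s')|:\ s,s'\le H,\ |s-s'|\le\tau\}.
$$
Since $Y$ is continuous, dominated convergence as $\tau\downarrow0$ shows that $\Gamma H$ is at most the expected cost (6) of $(Z,Y)$. Divide by $H$, let $H\to\infty$ along the sequence above, and let $\eta\downarrow0$. This gives $\Gamma\le G(\omega_a,h_a)$. ∎
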